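\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\amax}{\alpha_{\max}^{(k)}}
\newcommand{\amin}{\alpha_{\min}^{(k)}}

\title{A short convergence proof for decentralized direct search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized direct search lets a network of agents work on a sum of blackbox
functions using only local function values. Its main guarantee, due to Bergou,
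Diouane, Kungurtsev and Royer, is that the gradient of a quadratic penalty function
vanishes along a subsequence of the iterates.

We give a short proof of this result. An exact identity, in which the local
functions cancel, replaces the Taylor estimates of the original descent argument.
It shows, without any differentiation, that infinitely often no agent moves, and
the gradient vanishes along those iterations. Like the original proof, ours needs
the penalty values not to tend to $-\infty$. We show by an example that this does
not follow from the hypotheses originally stated, and that the theorem is false
without it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In decentralized optimization, each agent of a network holds one term of an
objective function and a private copy of the variables, and communicates only with
its neighbors. The reference method is decentralized gradient descent~\cite{NO}.
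With a constant stepsize, it amounts to gradient descent on a function $\calL$ that
adds a quadratic penalty for disagreement to the local objectives. This function
underlies its analysis in both the convex~\cite{YLY} and the nonconvex
case~\cite{ZY}.

Direct-search methods replace gradients by trial steps along the directions of a
positive spanning set~\cite{DRRZ,KLT}. Bergou, Diouane, Kungurtsev and
Royer~\cite{BDKR} introduced two decentralized versions, called \texttt{DDS-L} and
\texttt{DDS-F}. Their main result~\cite[Theorem~4.1]{BDKR} is that
$\liminf_k\|\nabla\calL(\bx^{(k)})\|=0$ for the iterates of \texttt{DDS-L}. The
difficulty is that each agent tests its step as if the others stood still, whereas
they all move at once, so that $\calL$ may increase. The proof in~\cite{BDKR}, which
is the only one we know of, resolves this through gradients. An upper Taylor bound
on $\calL$ produces directional derivatives, and a lower Taylor bound for each agent
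converts these back into the function values that were tested.

In this paper, we show that the passage through gradients is unnecessary. The
agents interact only through bilinear terms. The change in $\calL$ is therefore
\emph{exactly} the sum of the changes that they tested, plus cross products of their
steps, whatever the local functions may be. The theorem then follows from a sum over
the iterations and one application of the mean value theorem.

The ingredients are classical, and our contribution is the resulting proof. The
cross-product identity is the basis of the diagonal quadratic approximation of Mulvey
and Ruszczy\'nski~\cite{MR}; see Tappenden, Richt\'arik and
B\"uke~\cite[equation~(18) and Proposition~4]{TRB} for the form closest to ours.
Similar energy computations are used for threshold networks~\cite{GFP}. The bound on
the gradient after a failed poll is standard in direct search~\cite{KLT}. That bound
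also appears in~\cite{BDKR}, from which we keep the idea of weighing a divergent
series of decreases against a convergent series of errors. No result from these works
is used without proof.

The statement itself requires a correction. The last step of the proof
in~\cite{BDKR} uses a lower bound on $\calL$, which is
inferred~\cite[Section~3.1]{BDKR} from a lower bound on the original objective. That
inference is invalid, and the theorem as printed is false
(Proposition~\ref{prop:example}). We prove that, under the assumptions
of~\cite{BDKR}, the conclusion holds for every run along which $\calL$ does not tend
to $-\infty$. This covers every case in which the original proof applies.

Sections~\ref{sec:background} and~\ref{sec:algos} recall the problem and the
algorithms. Section~\ref{sec:cv} contains the proof, the counterexample, and a short
proof of the consensus theorem for \texttt{DDS-F}. Section~\ref{sec:conc} concludes.

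\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\one$ for the
all-ones vector, $\eye$ for the identity matrix and $\otimes$ for the Kronecker
product. Assumptions and theorems carry the same numbers as their counterparts
in~\cite{BDKR}.

\section{Background on the decentralized problem}
\label{sec:background}

A network of $m\ge2$ agents seeks to minimize $\sum_{i=1}^m f_i(x)$ over
$x\in\R^n$. Agent $i$ evaluates $f_i$, stores a copy $x_i\in\R^n$, and has a set
$\calN_i$ of neighbors. The copies are stacked into
$\bx=(x_1,\dots,x_m)\in\R^{mn}$. They are combined by a mixing matrix
$W=[w_{ij}]\in\R^{m\times m}$, and we set $\widehat W:=W\otimes\eye_n$.

\begin{assumption}\label{as:lip}
Each $f_i$ is differentiable on $\R^n$, with an $L_i$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:flow}
One has $\inf_{x\in\R^n}\sum_{i=1}^m f_i(x)>-\infty$.
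\end{assumption}

\begin{assumption}\label{as:W}
The matrix $W$ is symmetric and $W\one=\one$. The entry $w_{ij}$ is positive for
$j\in\calN_i\cup\{i\}$ and zero otherwise. The eigenvalues of $W$ satisfy
$1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m>-1$ and $\lambda_m\le0$.
\end{assumption}

Assumption~\ref{as:flow} is recalled only for the discussion in
Section~\ref{subsec:example}.

We fix a penalty parameter $\gamma>0$ and omit it from the notation. With
$h_i(y):=f_i(y)+\frac{1-w_{ii}}{2\gamma}\|y\|^2$, the penalty function reads
\begin{equation}\label{eq:L}
 \calL(\bx):=\sum_{i=1}^m f_i(x_i)+\frac1{2\gamma}\bx^\T(\eye-\widehat W)\bx
 =\sum_{i=1}^m h_i(x_i)-\frac1\gamma\sum_{i<j}w_{ij}\,x_i^\T x_j .
\end{equation}
The local Lyapunov function $\calL_i$ of~\cite{BDKR} consists of the terms on the
right-hand side that involve $x_i$. If agent $i$ alone takes a step $s\in\R^n$, then
$\calL_i$ and $\calL$ both change by
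\begin{equation}\label{eq:Delta}
 \Delta_i(s;\bx):=h_i(x_i+s)-h_i(x_i)-\frac1\gamma\sum_{j\ne i}w_{ij}\,s^\T x_j .
\end{equation}

\section{Decentralized direct-search algorithms}
\label{sec:algos}

Both algorithms of~\cite{BDKR} start with the same point and the same stepsize for
all agents, and use a forcing function $\rho:\R^+\to\R^+$. At iteration $k$, agent
$i$ has a stepsize $\alpha_i^{(k)}>0$ and a finite set $D_i^{(k)}\subset\R^n$ of
directions. Its \emph{trial steps} are the vectors $\alpha_i^{(k)}d$ with
$d\in D_i^{(k)}$. It lets $s_i^{(k)}$ be any trial step that passes a decrease test,
and sets $s_i^{(k)}=0$ if there is none. We write
$\bs^{(k)}=(s_1^{(k)},\dots,s_m^{(k)})$.

\paragraph{Algorithm \texttt{DDS-L}}
The test for a trial step $s$ and the update are
\begin{equation}\label{eq:ddsl}
 \Delta_i(s;\bx^{(k)})\le-\rho(\alpha_i^{(k)}),
 \qquad \bx^{(k+1)}=\bx^{(k)}+\bs^{(k)} .
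\end{equation}

\paragraph{Algorithm \texttt{DDS-F}}
The test and the update are instead
\begin{equation}\label{eq:ddsf}
 f_i(x_i^{(k)}+s)-f_i(x_i^{(k)})\le-\rho(\alpha_i^{(k)}),
 \qquad \bx^{(k+1)}=\widehat W\bx^{(k)}+\bs^{(k)} .
\end{equation}

An iteration is \emph{unsuccessful} if every trial step of every agent fails the
test. We denote the set of unsuccessful iterations by $\calU$.

\section{Convergence results}
\label{sec:cv}

\subsection{Standing assumptions}

The following conditions are imposed on both algorithms
in~\cite[Section~4.1]{BDKR}. Subject to them, the directions and stepsizes may be
chosen in any way.

\begin{assumption}\label{as:pss}
The sets $D_i^{(k)}$ consist of unit vectors. There is $\kappa\in(0,1)$ such that,
for all $i$, $k$ and $v\in\R^n$, some $d\in D_i^{(k)}$ satisfies
$d^\T v\ge\kappa\|v\|$.
\end{assumption}

\begin{assumption}\label{as:rho}
Both $\rho(\alpha)$ and $\rho(\alpha)/\alpha$ are nondecreasing in $\alpha$, and
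$\rho(\alpha)/\alpha\to0$ as $\alpha\to0$.
\end{assumption}

\begin{assumption}\label{as:alpha}
There are bounds $0\le\amin\le\alpha_i^{(k)}\le\amax$, valid for all $i$ and $k$,
such that $\sum_k(\amax)^2<\infty$ and $\sum_k\rho(\amin)=\infty$.
\end{assumption}

\subsection{Convergence analysis of \texttt{DDS-L}}

We first compare simultaneous steps with individual ones.

\begin{lemma}\label{lem:identity}
For arbitrary functions $f_i:\R^n\to\R$ and all $\bx,\bs\in\R^{mn}$,
\begin{equation}\label{eq:identity}
 \calL(\bx+\bs)-\calL(\bx)
 =\sum_{i=1}^m\Delta_i(s_i;\bx)-\frac1\gamma\sum_{i<j}w_{ij}\,s_i^\T s_j .
\end{equation}
\end{lemma}

\begin{proof}
Compare~\eqref{eq:L} with~\eqref{eq:Delta}. The change in $h_i$ is counted in
$\Delta_i$. The product $x_i^\T x_j$ changes by
$s_i^\T x_j+s_j^\T x_i+s_i^\T s_j$. The first of these terms is counted in
$\Delta_i$, the second in $\Delta_j$, and the third in the last sum.
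\end{proof}

The main theorem follows by asking whether $\calU$ is finite.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:lip}, \ref{as:W} and \ref{as:pss}--\ref{as:alpha} hold, and
consider any run of \texttt{DDS-L}.
\begin{enumerate}[(i)]
\item If $\calU$ is finite, then $\calL(\bx^{(k)})\to-\infty$.
\item If $\calU$ is infinite, then $\nabla\calL(\bx^{(k)})\to0$ as $k\to\infty$ in
$\calU$.
\end{enumerate}
Hence, unless $\calL(\bx^{(k)})\to-\infty$, and in particular whenever $\calL$ is
bounded below,
\begin{equation}\label{eq:liminf}
 \liminf_{k\to\infty}\|\nabla\calL(\bx^{(k)})\|=0 .
\end{equation}
\end{theorem}

\begin{proof}
(i) Let $k\notin\calU$. By~\eqref{eq:ddsl} and $\Delta_i(0;\bx)=0$, the numbers
$\Delta_i(s_i^{(k)};\bx^{(k)})$ are all nonpositive, and one of them is at most
$-\rho(\amin)$. Since $\|s_i^{(k)}\|\le\amax$ and $\sum_{i<j}w_{ij}\le m/2$,
identity~\eqref{eq:identity} gives
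\begin{equation}\label{eq:descent}
 \calL(\bx^{(k+1)})-\calL(\bx^{(k)})\le-\rho(\amin)+\frac{m}{2\gamma}(\amax)^2 .
\end{equation}
If $\calU$ is finite, this holds for all large $k$, and the right-hand sides sum to
$-\infty$ by Assumption~\ref{as:alpha}.

(ii) Let $k\in\calU$, fix an agent $i$, and write $\alpha=\alpha_i^{(k)}$ and
$g=\nabla_{x_i}\calL(\bx^{(k)})$. By~\eqref{eq:Delta}, the gradient of
$\Delta_i(\cdot\,;\bx^{(k)})$ equals $g$ at the origin and is
$(L_i+1/\gamma)$-Lipschitz. Take $d\in D_i^{(k)}$ with $d^\T g\le-\kappa\|g\|$. The
step $\alpha d$ failed the test, so the mean value theorem yields
\begin{equation}\label{eq:poll}
 -\frac{\rho(\alpha)}{\alpha}<\frac{\Delta_i(\alpha d;\bx^{(k)})}{\alpha}
 \le-\kappa\|g\|+L_i\alpha+\frac{\alpha}{\gamma} .
\end{equation}
As $k\to\infty$ in $\calU$, we have $\alpha\le\amax\to0$ and
$\rho(\alpha)/\alpha\to0$. Thus $g\to0$, for every $i$.
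\end{proof}

Identity~\eqref{eq:identity} has replaced the upper Taylor bound on $\calL$, the
Lipschitz constant for $\nabla\calL$ that it requires, the lower Taylor bounds on the
$\calL_i$, and the chain of estimates that combines them in~\cite{BDKR}. Splitting on
$\calU$ also removes the tolerance $\epsilon$, the associated stepsize threshold, and
the selection of an agent with a large partial gradient.

The difference between the two arguments shows in the regularity that they need.
Part~(i) holds for arbitrary functions $f_i$, even discontinuous ones. In part~(ii),
the term $L_i\alpha$ of~\eqref{eq:poll} can be replaced by $\omega(\alpha)$, where
$\omega$ is a modulus of continuity of the gradients $\nabla f_i$. The same proof
therefore gives Theorem~\ref{th:main} for gradients that are only uniformly
continuous. Taylor bounds would in that case add errors of order
$\amax\,\omega(\amax)$ to~\eqref{eq:descent}, and these need not be summable.

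\subsection{Role of the lower bound}
\label{subsec:example}

Since $\eye-\widehat W$ is positive semidefinite, $\calL$ is bounded below as soon as
each $f_i$ is. This is the case in~\cite{ZY}, and for sums of squares.
Conclusion~\eqref{eq:liminf} also holds for every bounded run, because $\calL$ is
continuous. Assumption~\ref{as:flow}, on the other hand, controls $\calL$ only at
points where all copies agree. It is not enough, whatever the value of $\gamma$. A
related example for decentralized gradient descent with large stepsizes was given by
Choi and Kim~\cite[Section~4.1]{CK}.

\begin{proposition}\label{prop:example}
For every $\gamma>0$, there is an instance satisfying
Assumptions~\ref{as:lip}--\ref{as:W} and \ref{as:pss}--\ref{as:alpha}, with
$\sum_i f_i$ strongly convex, on which \texttt{DDS-L} gives
$\|\nabla\calL(\bx^{(k)})\|=\sqrt2/(4\gamma)$ for all $k$.
\end{proposition}

\begin{proof}
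Let $n=1$, $m=2$, $w_{ij}=1/2$ for all $i,j$, and $c=1/(4\gamma)$. With
$\varphi(t)=t^2-3t|t|-t$, set
\[
 f_1(t)=c\,\varphi(-t),\qquad f_2(t)=c\,\varphi(t),\qquad
 \rho(\alpha)=c\,\alpha^{3/2} .
\]
Take $D_i^{(k)}=\{-1,1\}$, $\alpha_i^{(k)}=\amin=\amax=(1+k)^{-2/3}$ and
$\bx^{(0)}=(0,0)$. The derivative $\varphi'(t)=2t-6|t|-1$ is Lipschitz,
$f_1(t)+f_2(t)=2ct^2$, the eigenvalues of $W$ are $1$ and $0$, and
$\rho(\amin)=c/(1+k)$. All the assumptions therefore hold. Moreover,
\[
 \calL(u,v)=c\left[\varphi(-u)+\varphi(v)+(v-u)^2\right].
\]

Suppose that $\bx^{(k)}=(-t,t)$ with $t\ge0$, and let $\alpha\in(0,1]$ be the current
stepsize. We have $\varphi(y)\ge-2y^2-y$ for all $y$, with equality for $y\ge0$.
Hence
\[
 \Delta_2(s;\bx^{(k)})=c\left[\varphi(t+s)-\varphi(t)+4ts+s^2\right]\ge-c\,(s+s^2),
\]
with equality for $s\ge0$. The step $s=\alpha$ passes the test, because
$\alpha+\alpha^2\ge\alpha^{3/2}$. The step $s=-\alpha$ fails it, because
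$\alpha-\alpha^2\ge0$. Agent~2 must therefore move to $t+\alpha$. Since
$\calL(u,v)=\calL(-v,-u)$, agent~1 must move to $-t-\alpha$. By induction, every
iterate has the form $(-t,t)$ with $t\ge0$, and at such a point
$\nabla\calL=(c,-c)$.
\end{proof}

Finally, Assumption~\ref{as:rho} is a standing assumption in~\cite{BDKR} and is used
in the proof of Theorem~4.1 there, although the statement does not repeat it. It
cannot be discarded either. With $n=1$, $f_i=\sin$, $\rho\equiv2$ and $\bx^{(0)}=0$,
we have $\Delta_i(\cdot\,;0)\ge-1$, so no agent ever moves, while
$\nabla\calL(0)=\one$.

\subsection{Convergence analysis of \texttt{DDS-F}}

The second theorem of~\cite{BDKR} states that \texttt{DDS-F} reaches consensus. It is
derived there from bounds on the powers of $\widehat W$ and a convolution estimate
quoted from~\cite{ZY}. For completeness, we note that the usual one-step contraction
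argument (see, e.g.,~\cite[Lemma~3.2]{CK}) gives it directly.

\begin{theorem}\label{th:consensus}
Let Assumptions~\ref{as:W} and~\ref{as:alpha} hold, and let the directions be unit
vectors. Then every run of \texttt{DDS-F} satisfies
$\|\bx^{(k)}-\widehat W\bx^{(k)}\|\to0$.
\end{theorem}

\begin{proof}
Let $\br^{(k)}=(\eye-\widehat W)\bx^{(k)}$ and
$\zeta=\max\{|\lambda_2|,|\lambda_m|\}<1$. By~\eqref{eq:ddsf},
$\br^{(k+1)}=\widehat W\br^{(k)}+(\eye-\widehat W)\bs^{(k)}$. The symmetric matrix
$\widehat W$ has norm $\zeta$ on the range of $\eye-\widehat W$, and
$\|\eye-\widehat W\|\le2$. By convexity of the square,
\[
 \|\br^{(k+1)}\|^2\le\left(\zeta\|\br^{(k)}\|+2\sqrt m\,\amax\right)^2
 \le\zeta\|\br^{(k)}\|^2+\frac{4m}{1-\zeta}(\amax)^2 .
\]
Summing over $k<K$ and using $\br^{(0)}=0$, we obtain
\[
 \sum_{k=0}^K\|\br^{(k)}\|^2\le\frac{4m}{(1-\zeta)^2}\sum_{k=0}^\infty(\amax)^2<\infty
\]
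for every $K$. Hence $\br^{(k)}\to0$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

The cost of moving all agents at once in \texttt{DDS-L} is an explicit quadratic form
in their steps, independent of the local objectives. Computing it exactly reduces the
convergence proof to the two inequalities~\eqref{eq:descent} and~\eqref{eq:poll}. The
lower bound that this proof needs concerns the penalty function, and a lower bound on
the original objective cannot replace it.

The existence of infinitely many unsuccessful iterations is also the starting point
of the nonsmooth theory of direct search~\cite{DRRZ}. Since it is obtained here
without regularity of the $f_i$, it may be of use for the nonsmooth extension
suggested in~\cite{BDKR}.

\end{document}
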